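# Risk contagion between hedged portfolios: CoVaR in financial networks with short positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bipartite bank–asset networks, the Extreme CoVaR Index (ECI) has been computed when all positions are long. We ask what it becomes when banks may hedge. The positions form a deterministic real matrix, and the asset losses are non-negative, with Pareto-type densities of index $\alpha$ and a non-degenerate Gaussian copula. We find the exponent of the probability that all banks suffer a large loss. We also obtain its exact asymptotics, for every $\alpha$ when there are two banks and for all but finitely many $\alpha$ otherwise. For two banks and $d$ assets, the ECI is given by $O(d^3)$ convex quadratic programs. The long-only formula, which involves a single correlation, extends to all signed positions if and only if the numbers $1-\rho_{\ell j}$ satisfy the triangle inequality. Examples with three assets show that otherwise the ECI can depend on the sizes of the positions and on $\alpha$, and that hidden regular variation can be lost.

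*MSC subject classifications:* Primary 60G70, 91G45; secondary 60F10, 62H05.

*Keywords:* bipartite graph, CoVaR, Gaussian copula, hedging, hidden regular variation, netting.

## 1. Introduction

Banks that hold different assets can still fail together, because the assets are dependent. A common description of this effect is a bipartite network with $q$ banks on one side and $d$ assets on the other [4, 13]. If $Z_j\ge0$ is the loss on asset $j$ and $a_{kj}$ is the position of bank $k$ in it, then the losses of the banks are
$$X=AZ,\qquad A=(a_{kj}).$$
Write $\mathrm{VaR}_\gamma(Y)=\inf\{y:\mathbb P(Y>y)\le\gamma\}$. Contagion from bank 2 to bank 1 is measured by CoVaR [1, 8],
$$\mathrm{CoVaR}_{\gamma_1|\gamma_2}(X_1|X_2)=\inf\{y:\mathbb P(X_1>y\mid X_2>\mathrm{VaR}_{\gamma_2}(X_2))\le\gamma_1\}.$$

Das and Fasen-Hartmann [4] summarize its behavior at small levels by the *Extreme CoVaR Index*. We use their definition in the form
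$$\frac1{\mathrm{ECI}(X_1|X_2)}=\sup\Big\{\beta\ge0:\ \limsup_{\gamma\downarrow0}\frac{\mathrm{CoVaR}_{\upsilon\gamma^\beta|\gamma}(X_1|X_2)}{\mathrm{VaR}_\gamma(X_1)}<\infty\Big\},\tag{1.1}$$
where $\upsilon\in(0,1)$ is fixed. A larger index means stronger contagion. Suppose that $Z$ has Pareto-type tails and a Gaussian copula, that $A\ge0$, and that the two portfolios are disjoint. They prove [4, Proposition 4.15] that
$$\mathrm{ECI}(X_1|X_2)=\frac{1+\rho^*}{1-\rho^*},\tag{1.2}$$
where $\rho^*$ is the largest correlation between an asset of bank 1 and an asset of bank 2. The other correlations, the sizes of the positions and the tail index play no role.

Banks also sell assets short and take opposite sides of contracts, so that $A$ has negative entries. What is the ECI then, and can contagion be hedged away?

Two new mechanisms appear. First, a loss on a long position harms a bank only if it is not swamped by a gain on a hedge. This constrains the *ordering* of the asset losses. Second, two counterparties can lose together while the gross positions between them are of a far larger order than their net losses. The gross positions must then nearly cancel, which has a polynomial cost in probability.

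We encode both mechanisms in one finite-dimensional minimization problem. Its value $\kappa$ gives the joint tail exponent $\alpha\kappa$ for any number of banks (Theorem 3.1). Exact asymptotics follow, apart from finitely many values of $\alpha$ when $q\ge3$ (Theorem 3.2). For two banks, $\mathrm{ECI}=1/(\kappa-1)$, and we reduce $\kappa$ to explicit quadratic programs (Theorems 4.1 and 4.2). This has the following consequences.

- The analogue of (1.2) holds for all signed positions exactly when $1-\rho_{\ell j}$ is a metric (Corollary 4.3).
- The lowest ECI that small hedges can produce is reached when each bank shorts a little of every asset it does not hold (Corollary 4.4).
- With the copula and the positions fixed, the ECI can be strictly increasing in $\alpha$. Lighter tails then mean more contagion (Proposition 4.5).
- The vector $X$ need not have hidden regular variation. Changing the CoVaR level by a constant factor can then change the order of magnitude of CoVaR (Proposition 4.6).

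Earlier results on linear maps of heavy-tailed vectors transport a limit measure of $Z$ to $X$. The multivariate Breiman theorem [3] allows signed matrices, but here it gives the limit zero unless some column is strictly positive. Janssen and Drees [12] treat invertible matrices with non-negative inverse. Das, Fasen-Hartmann and Klüppelberg [6] treat non-negative matrices, and (1.2) combines their theorem with the Gaussian copula asymptotics of [5]. In all these results the exponent of $X$ is an index of regular variation of $Z$ or of a subvector. Our exponent $\alpha\kappa$ is in general none of these. Recent work on CoVaR under asymptotic independence [15, 16] concerns estimation and takes the form of the joint tail as an assumption.

The closest work in method is by Gulisashvili and Tankov [9]. They find the tail of a single long–short portfolio of log-normal assets by quadratic programming and Laplace's method. With several portfolios the event can be thin, and this produces the cancellation term. Quadratic programs for Gaussian tails are classical [10], and large deviations on the logarithmic scale are used for extremes in [7, 14]. Our chains of admissible sets are a version of the flags in the positive Bergman complex of [2]. Splitting an integral according to the order of its variables is the sector method of Hepp [11].

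Section 2 introduces the model and the minimization problem. Section 3 gives the joint tail probabilities, and Section 4 treats CoVaR and the ECI. Section 5 concludes. The proofs are in the appendices.

### Notations

We write $\mathbb I_d=\{1,\dots,d\}$. Vector inequalities hold in every component, $|\cdot|$ is the maximum norm, and $\mathbf 1=(1,\dots,1)^\top$. The $j$-th column of $A$ is $a_j$. For $S\subseteq\mathbb I_d$, the symbols $z_S$, $A_S$ and $\Sigma_S$ denote the restrictions to the assets in $S$. For $v\in\mathbb R^d$ we abbreviate $\{v\ge s\}=\{j:v_j\ge s\}$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Heavy tails and signed networks

### 2.1. The model

**Assumption 2.1.** Let $N\sim\mathcal N(0,\Sigma)$, where $\Sigma=(\rho_{\ell j})$ is a positive definite correlation matrix, and let $Z_j=F_j^{\leftarrow}(\Phi(N_j))$. Each $F_j$ is a continuous distribution function on $[0,\infty)$. On some half-line it has a density with
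$$f_j(z)\sim\alpha\theta z^{-\alpha-1},\qquad z\to\infty,$$
where $\alpha,\theta>0$. The matrix $A\in\mathbb R^{q\times d}$ is deterministic, and $Az>0$ for some $z\ge0$.

This assumption is in force throughout. It is the P-GC model of [4], with the tail condition placed on the densities. If the last condition fails, the banks can never all make a loss at once.

### 2.2. Admissible and critical sets

Consider the polyhedral cones
$$K=\{z\in\mathbb R_+^d:Az\ge0\},\qquad K_S=\{z\in K:z_j=0\text{ for }j\notin S\}.$$

**Definition 2.2.** A set $S\subseteq\mathbb I_d$ is *admissible* if some $z\in K$ has support exactly $S$. It is *critical* if $Az>0$ for some $z\in K_S$. The *netting number* of an admissible set is
$$r(S)=|S|-\dim K_S .$$

Thus the assets in an admissible set can all lose without any bank gaining, and those in a critical set can make every bank lose. The netting number counts the exact cancellations that are needed. For example, let $X_1=Z_1-Z_3$ and $X_2=Z_2-X_1$. Then $\{1,3\}$ is admissible with netting number 1, because $K_{\{1,3\}}$ is the ray $z_1=z_3$.

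**Definition 2.3.** Let $D$ be the set of $v\in\mathbb R^d$ such that $\{v\ge1\}$ is critical and $\{v\ge s\}$ is admissible for every $s>1$. For $v\in D$ put
$$R(v)=\int_1^\infty r(\{v\ge s\})\,2s\,ds,\qquad J(v)=v^\top\Sigma^{-1}v+\frac{R(v)}\alpha .$$
Let $\kappa=\inf_DJ$, and let $M$ be the set of minimizers.

A point $v$ stands for the scenario $N\approx v\sqrt{2\alpha\log t}$, in which $Z_j\approx t^{v_j^2}$ whenever $v_j>0$. The first term of $J$ is the Gaussian cost of the scenario. The second is the cost of the cancellations.

**Lemma 2.4.**

(a) A critical set is admissible and has netting number 0. Its supersets are critical.

(b) Let $\mathcal S$ be a chain $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_m$ of admissible sets with $S_m$ critical. Let $D_{\mathcal S}$ be the polyhedron of all $v$ that take a common value $s_k$ on each $S_k\setminus S_{k-1}$, with $s_1\ge\dots\ge s_m\ge1$ and $v_j\le s_m$ for $j\notin S_m$. Then $D=\bigcup_{\mathcal S}D_{\mathcal S}$, and on $D_{\mathcal S}$,
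$$R(v)=\sum_{k<m}r(S_k)(s_k^2-s_{k+1}^2)=\sum_{k\le m}s_k^2\,\big(r(S_k)-r(S_{k-1})\big).\tag{2.1}$$

(c) We have $1\le\kappa<\infty$, and $M$ is non-empty and compact. For $v\in M$ the set $\{v>1\}$ is not critical.

**Lemma 2.5.** Let $q=2$, and let $S$ be admissible but not critical. Then the columns $a_j$, $j\in S$, span $\{0\}$, a coordinate axis, or a line of negative slope. In the first two cases $r(S)=0$, and in the third $r(S)=1$.

The set $D$ need not be convex, and (2.1) can have negative coefficients. The next result replaces convexity.

**Proposition 2.6.** There is a finite set $\mathcal E=\mathcal E(A,\Sigma)\subset(0,\infty)$ with the following property. For $\alpha\notin\mathcal E$ the set $M$ is finite, and
$$J(w)\ge\kappa+c|w-v|^2\qquad\text{for }v\in M\text{ and all }w\in D\text{ near }v.\tag{2.2}$$
One can take $\mathcal E=\emptyset$ if $q\le2$, or if all netting numbers vanish.

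## 3. Joint tail probabilities

We begin with the exponent, which needs no restriction on $q$ or $\alpha$.

**Theorem 3.1.** For every $x\in(0,\infty)^q$,
$$\mathbb P(X>tx)=t^{-\alpha\kappa+o(1)},\qquad t\to\infty .$$
Conditionally on $X>tx$, the distance from $N/\sqrt{2\alpha\log t}$ to $M$ tends to 0 in probability.

CoVaR requires the following sharper statement.

**Theorem 3.2.** Let $\alpha\notin\mathcal E$, which is no restriction if $q\le2$. There are an integer $p\in\{1,\dots,d\}$ and a finite non-zero measure $\nu$ on $\{y\in[1,\infty]^q:\min_ky_k=1\}$ such that, for every $x\in(0,\infty)^q$,
$$\mathbb P(X>tx)\sim\mu(x)\,t^{-\alpha\kappa}(\log t)^{(\kappa-p)/2},\qquad \mu(x)=\int\min_k\Big(\frac{y_k}{x_k}\Big)^{\alpha\kappa}\nu(dy).\tag{3.1}$$

**Remark 3.3.**

(a) The proof identifies $p$ and expresses $\mu$ as a finite sum of explicit integrals. It does not assume that the Lagrange multipliers at a minimizer are non-zero.

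(b) If $A\ge0$, then every set is admissible and $R=0$. In that case $\kappa$ is the minimum, over the critical sets $S$, of $\min_{v_S\ge\mathbf 1}v_S^\top\Sigma_S^{-1}v_S$. These are the programs that appear in [4, 5].

(c) The measure $\nu$ can charge points with an infinite coordinate; see Proposition 4.6.

## 4. Risk contagion between two portfolios

In this section $q=2$.

### 4.1. CoVaR and the Extreme CoVaR Index

With $\kappa$, $p$ and $\mu$ as in Theorem 3.2, define
$$\theta_k=\theta\sum_{j}\max(a_{kj},0)^\alpha,\qquad g(\gamma)=\gamma^{\kappa-1}\big(\alpha^{-1}\log(1/\gamma)\big)^{(\kappa-p)/2},\qquad h(y)=\mu\big(y\theta_1^{1/\alpha},\theta_2^{1/\alpha}\big).$$

**Theorem 4.1.** We have $\mathrm{VaR}_\gamma(X_k)\sim(\theta_k/\gamma)^{1/\alpha}$ as $\gamma\downarrow0$, and
$$\mathrm{ECI}(X_1|X_2)=\mathrm{ECI}(X_2|X_1)=\frac1{\kappa-1}.$$
The function $h$ is positive and non-increasing, and it takes each value in $(h(\infty),h(0+))$ exactly once. Let $\upsilon>0$, with $\upsilon<1$ if $\kappa=1$. Then
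$$\lim_{\gamma\downarrow0}\frac{\max\{\mathrm{CoVaR}_{\upsilon g(\gamma)|\gamma}(X_1|X_2),0\}}{\mathrm{VaR}_\gamma(X_1)}=\begin{cases}\infty,&\upsilon<h(\infty),\\ h^{-1}(\upsilon),&h(\infty)<\upsilon<h(0+),\\ 0,&\upsilon>h(0+).\end{cases}$$

It remains to compute $\kappa$. Assets with a zero column do not enter $X$ and may be deleted. Call two assets $\ell,i$ *offsetting* if $a_i$ is a negative multiple of $a_\ell$ and $a_{1\ell}a_{2\ell}<0$. This happens, for instance, when they are the two legs of a swap between the banks.

**Theorem 4.2.** If some column of $A$ is strictly positive, then $\kappa=1$ and the ECI is infinite. Suppose that no column is strictly positive or zero. Then $\kappa$ is the smallest value of the following $O(d^3)$ strictly convex programs, and every point of $M$ solves one of them.

**(I)** For each critical pair $\{\ell,j\}$, minimize $v^\top\Sigma^{-1}v$ subject to
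$$v_\ell=v_j=1,\qquad v\le\mathbf 1 .$$

**(II)** For each critical pair $\{\ell,j\}$ with $a_\ell$ on a coordinate axis, minimize $v^\top\Sigma^{-1}v$ subject to
$$v_j=1,\qquad v\le v_\ell\mathbf 1,\qquad v_k\le1\ \text{ whenever }a_k\notin\mathbb Ra_\ell.\tag{4.1}$$

**(III)** For each critical triple $\{\ell,i,j\}$ with $\ell,i$ offsetting, minimize
$$v^\top\Sigma^{-1}v+\frac{v_\ell^2-1}\alpha$$
subject to (4.1) and $v_i=v_\ell$.

In particular, the ECI is non-decreasing in $\alpha$. It does not depend on $\alpha$ if no two assets are offsetting.

### 4.2. When does hedging help?

Let $\mathcal A$ be the class of real $2\times d$ matrices that satisfy Assumption 2.1 and have no strictly positive column. For $A\in\mathcal A$ put
$$\rho^*(A)=\max\{\rho_{\ell j}:\{\ell,j\}\text{ is critical}\}.$$
For $A\ge0$ this is the number $\rho^*$ in (1.2).

**Corollary 4.3.** For every $A\in\mathcal A$,
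$$\mathrm{ECI}(X_1|X_2)\le\frac{1+\rho^*(A)}{1-\rho^*(A)}.$$
Equality holds for all $A\in\mathcal A$ if and only if
$$1-\rho_{\ell j}\le(1-\rho_{\ell k})+(1-\rho_{kj})\qquad\text{for all }\ell,j,k.\tag{4.2}$$

Inequality (4.2) fails when asset $k$ behaves like an index of the assets $\ell$ and $j$. Such assets are the useful hedges.

**Corollary 4.4.** Let $A^0\ge0$ describe two disjoint non-empty portfolios $P_k=\{j:a^0_{kj}>0\}$, and put
$$\kappa^0=\min_{\ell\in P_1,\,j\in P_2}\ \min\{v^\top\Sigma^{-1}v:\ v_\ell=v_j=1,\ v\le\mathbf 1\}.$$
Let $A=A^0-B$, where the entries of $B$ are non-negative and less than half the smallest positive entry of $A^0$. Then
$$\mathrm{ECI}(X_1|X_2)\ge\frac1{\kappa^0-1},$$
with equality if $b_{kj}>0$ whenever $a^0_{kj}=0$. This bound is below the unhedged value (1.2) if and only if every pair $(\ell,j)\in P_1\times P_2$ with $\rho_{\ell j}=\rho^*$ violates (4.2) for some $k$.

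The effect can be arbitrarily large. Let $\rho_{12}=\varrho$ and $\rho_{13}=\rho_{23}=\rho$, where $(1+\varrho)/2<\rho<\sqrt{(1+\varrho)/2}$. For $X=(Z_1-\varepsilon Z_3,\,Z_2-\varepsilon Z_3)$ and any $\varepsilon>0$, the programs (I) and (II) are solved by $v=\mathbf 1$, because $\Sigma^{-1}\mathbf 1$ has the signs $(+,+,-)$. Hence
$$\kappa=\frac2{1+\varrho}+\frac{\big(2\rho/(1+\varrho)-1\big)^2}{1-2\rho^2/(1+\varrho)}.$$
As $\rho$ approaches its upper limit, the ECI tends to 0. The hedge leaves the asymptotics of both VaRs unchanged.

### 4.3. Two assets and an index

Let $d=3$, with
$$\rho_{12}=0.65,\qquad\rho_{13}=\rho_{23}=0.9.\tag{4.3}$$

**Proposition 4.5.** Under (4.3) the ECI takes the following values.

| | $X_1$ | $X_2$ | ECI |
|---|---|---|---|
| (a) | $Z_1$ | $Z_2$ | $33/7$ |
| (b) | $Z_1-Z_3$ | $Z_2$ | $11/5$ |
| (c) | $Z_1-Z_3$ | $Z_2-Z_1+bZ_3$, with $0<b<1$ | $3/2$ |
| (d) | $Z_1-Z_3$ | $Z_2-Z_1+bZ_3$, with $b>1$ | $19$ |
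| (e) | $Z_1-Z_3$ | $Z_2-Z_1+Z_3$ | $e(\alpha)$ |

Here $e(\alpha)=3/2$ for $\alpha\le3/5$, and
$$e(\alpha)=\frac{\alpha(275\alpha+21)}{125\alpha^2+84\alpha-21}\qquad\text{for }\alpha>3/5.$$
On this range $e$ increases strictly from $3/2$ to $11/5$, and $\mu(x)=C(x_1+x_2)^{-\alpha\kappa}$ in case (e).

In case (e), bank 2 holds asset 2 and is the counterparty to the spread held by bank 1. For $\alpha>3/5$, a joint loss of size $t$ typically comes with $Z_1$ and $Z_3$ of size $t^{s^2+o(1)}$, where $s=310\alpha/(275\alpha+21)>1$. These two losses cancel almost completely. At a given level $\gamma\approx t^{-\alpha}$, the cancellation is more likely when $\alpha$ is large.

Case (b) shows a different effect, although the two portfolios are disjoint.

**Proposition 4.6.** In case (b), let $s_*=62/55$. Conditionally on $X>tx$, we have $\log X_1/\log t\to s_*^2$ in probability. Consequently $\mu(x)$ does not depend on $x_1$, and $X$ is not regularly varying on $(0,\infty)^2$. Moreover, there is $\upsilon_*\in(0,\infty)$ such that, as $\gamma\downarrow0$,
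$$\mathrm{CoVaR}_{\upsilon g(\gamma)|\gamma}(X_1|X_2)\ \begin{cases}=\mathrm{VaR}_\gamma(X_1)^{s_*^2+o(1)},&0<\upsilon<\upsilon_*,\\ \le o(\mathrm{VaR}_\gamma(X_1)),&\upsilon>\upsilon_*.\end{cases}$$

So the hedge of bank 1 makes joint distress rarer, but when it occurs, the loss of bank 1 is of a larger order than its VaR. The general CoVaR theorem [4, Theorem 3.1] assumes regular variation on $(0,\infty)^2$ and does not cover this situation.

## 5. Conclusion

For the Gaussian copula model, we have determined the ECI of two banks with arbitrary deterministic positions, and the joint tail exponent of any number of banks. Short positions add ordering constraints to the Gaussian quadratic program, and offsetting positions add a cancellation cost. For two banks, neither affects the pairwise formula for the ECI when $1-\rho_{\ell j}$ is a metric. Otherwise an arbitrarily small hedge can change the ECI, which matters if the index is used to compare institutions.

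Our results are limits as $\gamma\downarrow0$. We have not estimated how small $\gamma$ must be before a given hedge takes effect. For $q\ge3$ and $\alpha\in\mathcal E$ we obtain only the exponent. Random signed matrices are left for future work.

## Appendix A. Proofs of Section 2

**Proof of Lemma 2.4.** (a) Let $z\in K_S$ satisfy $Az>0$. This strict inequality survives all small non-negative changes of $z_S$. Hence $K_S$ has dimension $|S|$ and contains a point with support $S$. The claim on supersets is clear.

(b) Let $v\in D_{\mathcal S}$. The set $\{v\ge s\}$ belongs to the chain if $s>s_m$, and it contains $S_m$ if $s\le s_m$. By (a), $v\in D$ and (2.1) holds. Conversely, any $v\in D$ lies in $D_{\mathcal S}$ for the chain formed by the sets $\{v\ge s\}$, $s\ge1$.

(c) By (b), $D$ is closed and $J$ is continuous on $D$. Also $\mathbf 1\in D$, and $J(v)\ge v^\top\Sigma^{-1}v\ge|v|^2\ge1$ on $D$. This proves the first sentence. If $\{v>1\}$ is critical, then $v$ lies in some $D_{\mathcal S}$ with $s_m>1$. For $\tau$ slightly below 1 we get $\tau v\in D_{\mathcal S}$ and $J(\tau v)=\tau^2J(v)$. So $v\notin M$. ∎

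**Proof of Lemma 2.5.** Take $z\in K$ with support $S$. If $Az'>0$ for some real vector $z'$ supported in $S$, then $z+\varepsilon z'$ shows that $S$ is critical. So the span of the columns misses $(0,\infty)^2$, which leaves the three stated cases.

In the first two cases, $K_S$ is cut out of $\mathbb R_+^S$ by at most one linear inequality, which holds at the interior point $z$. Hence $\dim K_S=|S|$. In the third case it is cut out by one non-trivial linear equation, which holds at $z$. Hence $\dim K_S=|S|-1$. ∎

**Proof of Proposition 2.6.** Suppose that (2.2) fails at some $v\in M$. Then there are points $w_n\to v$, $w_n\ne v$, in one polyhedron $D_{\mathcal S}$, such that
$$\frac{J(w_n)-\kappa}{|w_n-v|^2}\to0,\qquad e_n:=\frac{w_n-v}{|w_n-v|}\to e .$$
On $D_{\mathcal S}$ write $J(v+y)=\kappa+\ell(y)+B(y)$, with $\ell$ linear and $B$ a quadratic form. Minimality gives $\ell(e_n)\ge0$. Since $\ell(e_n)/|w_n-v|+B(e_n)\to0$, we obtain $\ell(e)=0$ and $B(e)\le0$. As $D_{\mathcal S}$ is a polyhedron, $v+\tau e\in D_{\mathcal S}$ for small $\tau>0$. Hence $D_{\mathcal S}$ contains a segment of minimizers.

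It suffices to exclude such segments, because (2.2) makes the compact set $M$ discrete.

The midpoint of such a segment lies in the relative interior of a face of $D_{\mathcal S}$ that contains the segment. On the direction space of this face, $B$ is positive semi-definite and $B(e)=0$, so its determinant vanishes. This determinant is a polynomial in $1/\alpha$, and it is positive at $1/\alpha=0$. There are finitely many faces, so only finitely many $\alpha$ are possible.

If all netting numbers vanish, $J$ is strictly convex and no segment exists. This includes $q=1$, where $K_S$ is cut out by one inequality.

Now let $q=2$, and let $S_b$ be the first critical set of the chain. The column spans increase along the chain. By Lemma 2.5 and (2.1), either $R=0$ on $D_{\mathcal S}$, or $R=s_a^2-s_b^2$ for some $a<b$. By Lemma 2.4(c), $s_b=1$ at every minimizer in $D_{\mathcal S}$. So $J$ would be both strictly convex and constant on the segment, which is impossible. ∎

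## Appendix B. Proofs of Section 3

Put $n(z)=\overline\Phi^{-1}(\theta z^{-\alpha})$ and $n_j(z)=\overline\Phi^{-1}(\overline F_j(z))$, so that $N_j=n_j(Z_j)$ when $N_j$ is large. Mills' ratio gives, as $z\to\infty$,
$$z^\alpha\sim\theta\sqrt{2\pi}\,n(z)e^{n(z)^2/2},\qquad zn'(z)\sim zn_j'(z)\sim\frac\alpha{n(z)}.\tag{B.1}$$
We have $\overline\Phi(n_j(\zeta z))/\overline\Phi(n(z))\to\zeta^{-\alpha}$ and $-(\log\overline\Phi)'(y)\sim y$. Therefore
$$n_j(\zeta z)=n(z)+\frac{\alpha\log\zeta+o(1)}{n(z)},\tag{B.2}$$
uniformly for $\zeta$ in compact subsets of $(0,\infty)$. The same holds with $n$ in place of $n_j$.

Let $u=n(t)\sim\sqrt{2\alpha\log t}$ and $W=N/u$. Split $\mathbb I_d$ into two sets $H$ and $L$. By (B.1), on the event $W=w$ we have $Z_j=t^{w_j^2+o(1)}$ for $j\in H$. At the corresponding point, the density of $(Z_H,W_L)$ equals
$$t^{-\alpha w^\top\Sigma^{-1}w-\sum_{j\in H}w_j^2+o(1)}.\tag{B.3}$$
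Both statements are uniform for $w$ in compact subsets of $\{w_H>0\}$.

### Proof of Theorem 3.1

For $v\in\mathbb R^d$ let $H=\{v\ge1\}$ and $L=\mathbb I_d\setminus H$. Let $s_1>\dots>s_m$ be the values of $v$ on $H$. Put $S_k=\{v\ge s_k\}$, $V_k=\operatorname{span}K_{S_k}$ and $V_0=\{0\}$. If $v\in D$, then $V_m=\mathbb R^H$, and (2.1) gives
$$\Delta(v):=\sum_ks_k^2(\dim V_k-\dim V_{k-1})=\sum_{j\in H}v_j^2-R(v).\tag{B.4}$$

*Local upper bound.* Consider the event $\{X>tx,\ |W-v|<\varepsilon\}$, with $\varepsilon$ small and $t$ large. On it, $Z_j=t^{v_j^2+O(\varepsilon)}$ for $j\in H$ and $Z_j=o(t)$ for $j\in L$. Let $\tilde Z$ be $Z$ with the coordinates in $L$ set to zero. Then $A\tilde Z>0$. So the event is empty unless $H$ is critical.

Fix a finite set of non-zero generators $b$ of $K$, and write $\tilde Z=\sum_b\lambda_bb$ with $\lambda_b\ge0$. The generators are non-negative, so
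$$\lambda_b\le C\min_{j\in\operatorname{supp}b}\tilde Z_j.\tag{B.5}$$
For each $j\in S_k$, some $b$ with $b_j>0$ has $\lambda_b\ge cZ_j$. Since $\tilde Z_i=o(Z_j)$ for $i\notin S_k$, (B.5) forces $\operatorname{supp}b\subseteq S_k$. Summing these generators shows that $S_k$ is admissible. So the event is empty unless $v\in D$.

Let $v\in D$, and group the generators by the least $k$ with $\operatorname{supp}b\subseteq S_k$. By (B.5), $\tilde Z=\sum_ky_k$ with $y_k\in V_k$ and $|y_k|\le t^{s_k^2+O(\varepsilon)}$. The orthogonal projection of $\tilde Z$ onto $V_k\cap V_{k-1}^\perp$ involves only $y_k,\dots,y_m$, so it has norm at most $t^{s_k^2+O(\varepsilon)}$. Thus $Z_H$ lies in a set of volume at most $t^{\Delta(v)+O(\varepsilon)}$. By (B.3) and (B.4),
$$\mathbb P(X>tx,\ |W-v|<\varepsilon)\le t^{-\alpha J(v)+O(\varepsilon)}.\tag{B.6}$$

*Lower bound.* Let $v\in D$ have no coordinate equal to 1, so that $s_m>1$. Choose $z^k\in K$ with support $S_k$, and with $Az^m>0$. Choose a basis $(b_i)$ of $\mathbb R^H$ whose first $\dim V_k$ vectors lie in $K_{S_k}$, for every $k$. Let $k(i)$ be the least $k$ with $i\le\dim V_k$. The parallelotope
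$$\sum_kt^{s_k^2}z^k+\sum_i\big[0,t^{s_{k(i)}^2}\big]\,b_i$$
has volume $ct^{\Delta(v)}$. Its points satisfy $z_j\asymp t^{v_j^2}$ for $j\in H$, and $Az\ge t^{s_m^2}Az^m$.

If $Z_H$ lies in the parallelotope and $|W_L-v_L|<\varepsilon$, then $X>tx$ for small $\varepsilon$ and large $t$. By (B.3) and (B.4),
$$\mathbb P(X>tx)\ge t^{-\alpha J(v)-O(\varepsilon)}.$$
Apply this to $\tau v$, where $v\in M$ and $\tau\downarrow1$. Since $J(\tau v)=\tau^2\kappa$, we get $\mathbb P(X>tx)\ge t^{-\alpha\kappa+o(1)}$.

*Conclusion.* For $C$ large, $\mathbb P(|W|>C)\le t^{-\alpha\kappa-1}$. Covering $\{|w|\le C\}$ by finitely many of the above boxes gives the matching upper bound. Now cover only the points at distance at least $\eta>0$ from $M$. Their contribution is $O(t^{-\alpha\kappa-c})$, which proves the second assertion. ∎

### Proof of Theorem 3.2

The idea is to use coordinates in which both the asset losses and the bank losses are sums of non-negative terms. No cancellation occurs in such coordinates, and Laplace's method applies.

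*Step 1: removing the small assets.* Let $v\in M$, $H=\{v\ge1\}$ and $L=\mathbb I_d\setminus H$. For $w\in\mathbb R^H$, let $\hat w\in\mathbb R^d$ be its extension by $\hat w_L=\Sigma_{LH}\Sigma_H^{-1}w$. Then $\hat w^\top\Sigma^{-1}\hat w=w^\top\Sigma_H^{-1}w$. Small changes of $v_L$ affect neither membership of $D$ nor $R$. Minimality therefore gives $v=\widehat{v_H}$.

Choose $\varepsilon'$ so that the boxes of radius $\varepsilon'$ around the points of $M$ are disjoint and $v_j+\varepsilon'<1$ for $j\in L$. For $\varepsilon$ much smaller than $\varepsilon'$, put
$$P_t(x)=\sum_{v\in M}\mathbb P\big(A_HZ_H>tx,\ |W_H-v_H|<\varepsilon\big),$$
where $H$ depends on $v$. We will decrease $\varepsilon$ finitely many times, independently of $x$.

Given $W_H=w$, the vector $W_L$ is Gaussian with mean $\hat w_L$ and covariance $O(u^{-2})$. So $|W_L-v_L|<\varepsilon'$ holds with conditional probability tending to 1, uniformly for $|w-v_H|<\varepsilon$. On that event $Z_L=o(t)$. Together with the second assertion of Theorem 3.1, this gives for every $\tau>1$
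$$(1+o(1))P_t(\tau x)\le\mathbb P(X>tx)\le(1+o(1))P_t(x/\tau).$$
The function $\mu$ in (3.1) is homogeneous. It therefore suffices to prove (3.1) for $P_t$.

*Step 2: sectors.* Fix $v\in M$. The cone $K_H\subseteq\mathbb R_+^H$ is pointed and has full dimension, so it can be triangulated into simplicial cones. Up to a null set, it is thus a finite disjoint union of *sectors*
$$\Big\{z=\sum_i\lambda_ib_i:\ \lambda_1>\dots>\lambda_{|H|}>0\Big\},$$
where $(b_i)$ is a basis of $\mathbb R^H$ with $b_i\ge0$ and $A_Hb_i\ge0$. Fix one sector. We compute its contribution to $P_t(x)$.

Split the indices into consecutive blocks $G_1,\dots,G_m$. A new block starts at $i$ whenever $\operatorname{supp}b_i$ is not contained in the union of the earlier supports. Let $S_k$ be the union of the supports in the first $k$ blocks. These sets are admissible and $S_m=H$. The vectors in the first $k$ blocks are independent and lie in $K_{S_k}$, so
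$$r_k:=|S_k|-|G_1\cup\dots\cup G_k|\ge r(S_k),\qquad r_0=r_m=0.\tag{B.7}$$

Let $\Lambda_k$ be the first coefficient in block $k$, and write $\lambda_i=\omega_i\Lambda_k$ for $i\in G_k$. The first ratio in each block equals 1, and the others form a vector $\omega\in(0,1)^{|H|-m}$. For $j\in S_k\setminus S_{k-1}$ we have $z_j=\zeta_j\Lambda_k$, where $\zeta_j$ stays in a fixed compact subset of $(0,\infty)$.

No row of $A_H$ vanishes, so there is a first index $i_*$ with $A_H(b_1+\dots+b_{i_*})>0$. Let $k_*$ be its block. Then $S_{k_*}$ is critical. Some row of $A_H$ annihilates all $b_i$ with $i<i_*$. Hence $A_Hz>tx$ implies $\Lambda_{k_*}\ge ct$.

Put $s_k=n(\Lambda_k)/u$, and let $w(s)\in\mathbb R^H$ take the value $s_k$ on $S_k\setminus S_{k-1}$. On the event under study, (B.2) gives
$$W_H=w(s)+O(u^{-2}),\qquad s_1\ge\dots\ge s_m,\qquad s_{k_*}\ge1-O(u^{-2}).$$
Let $\Pi=\{s:s_1\ge\dots\ge s_m,\ s_{k_*}\ge1\}$. If $v_H\notin w(\Pi)$, the sector contributes nothing for small $\varepsilon$ and large $t$. So assume $v_H=w(s^\circ)$ with $s^\circ\in\Pi$. Then $|s-s^\circ|<2\varepsilon$ on the event.

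*Step 3: the integral over a sector.* The density of $Z_H$ is the $\mathcal N(0,\Sigma_H)$ density at $(n_j(z_j))_{j\in H}$, multiplied by $\prod_jn_j'(z_j)$. Write $w=w(s)$. By (B.1) and (B.2), uniformly on the event,
$$n_j(z_j)=uw_j+\frac{\alpha\log\zeta_j+o(1)}{uw_j},\qquad n_j'(z_j)\sim\frac\alpha{z_juw_j},$$
and
$$\frac{\Lambda_k}t\sim s_k^{1/\alpha}\exp\Big(\frac{u^2(s_k^2-1)}{2\alpha}\Big).\tag{B.8}$$
The volume element is
$$dz=|\det(b_i)|\prod_k\big(\Lambda_k^{|G_k|}\,d\log\Lambda_k\big)\,d\omega,\qquad d\log\Lambda_k\sim\alpha^{-1}u^2s_k\,ds_k.$$
The powers of the $\Lambda_k$ from the density and the volume element combine to
$$\prod_k\Lambda_k^{r_{k-1}-r_k}=\prod_{k<m}\Big(\frac{\Lambda_{k+1}}{\Lambda_k}\Big)^{r_k}.$$
By (B.8), the contribution of the sector is therefore
$$(1+o(1))\,u^{2m-|H|}\iint_{E_t}\Theta(s,\zeta)\,e^{-u^2Q(s)/2}\,ds\,d\omega.\tag{B.9}$$
Here $E_t$ is defined by three conditions: the $\lambda_i$ decrease, $A_Hz>tx$, and $|W_H-v_H|<\varepsilon$. The functions in (B.9) are
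$$Q(s)=w^\top\Sigma_H^{-1}w+\frac1\alpha\sum_{k<m}r_k(s_k^2-s_{k+1}^2),$$
$$\Theta(s,\zeta)=\frac{\alpha^{|H|-m}|\det(b_i)|}{\sqrt{\det(2\pi\Sigma_H)}}\ \prod_ks_k\ \prod_{k<m}\Big(\frac{s_{k+1}}{s_k}\Big)^{r_k/\alpha}\prod_{j\in H}\frac{\zeta_j^{-1-\alpha(\Sigma_H^{-1}w)_j/w_j}}{w_j}.$$
The function $\Theta$ is continuous, and it is bounded away from 0 and $\infty$ on $E_t$.

*Step 4: the phase.* For $s\in\Pi$ near $s^\circ$ we have $\hat w_L<\mathbf 1$. The non-empty level sets of $\hat w$ at levels at least 1 are then among the $S_k$, and $\{\hat w\ge1\}\supseteq S_{k_*}$. Thus $\hat w\in D$. By (B.7) and (2.2),
$$Q(s)\ge J(\hat w)\ge\kappa+c|s-s^\circ|^2.\tag{B.10}$$
If $Q(s^\circ)>\kappa$, then (B.9) is $O(t^{-\alpha\kappa-c})$ for small $\varepsilon$. By Theorem 3.1 and Step 1, some $v\in M$ has a sector with $Q(s^\circ)=\kappa$. From now on we consider such a sector.

Use the coordinates $\delta_k=s_k-s_{k+1}$ for $k<m$, and $\delta_m=s_{k_*}-1$. Then $\Pi=\{\delta\ge0\}$. Let $\delta^\circ$ correspond to $s^\circ$, and put $\pi_k=\partial Q/\partial\delta_k(\delta^\circ)$. By (B.10), $\pi_k\ge0$ and $\pi_k\delta_k^\circ=0$. Since $Q$ is a quadratic form in $(\delta_1,\dots,\delta_{m-1},1+\delta_m)$, Euler's identity gives $\pi_m=2\kappa$.

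Let $I=\{k:\pi_k>0\}$, so that $m\in I$. For a quadratic form $B$,
$$Q-\kappa=\sum_{k\in I}\pi_k\delta_k+B(\delta-\delta^\circ).$$
By (B.10), $|B(\delta-\delta^\circ)|\le C(Q-\kappa)$ for $\delta\ge0$ near $\delta^\circ$. Consequently, for such $\delta$,
$$Q-\kappa\ge c\Big(\sum_{k\in I}\delta_k+|\delta-\delta^\circ|^2\Big).\tag{B.11}$$

*Step 5: dominated convergence.* Substitute
$$\delta_k=\eta_k/u^2\quad(k\in I),\qquad\delta_k=\delta_k^\circ+\eta_k/u\quad(k\notin I).$$
The Jacobian is $u^{-m-|I|}$. On $E_t$ we have $\delta_k\ge0$ for $k<m$, and $\eta_m\ge-C$. Replacing a negative $\delta_m$ by 0 changes $u^2Q$ by $O(1)$. So (B.11) gives
$$u^2(Q-\kappa)\ge c\Big(\sum_{k\in I}|\eta_k|+\sum_{k\notin I}\eta_k^2\Big)-C\qquad\text{on }E_t,$$
which provides an integrable majorant.

Now fix $(\eta,\omega)$, with $\eta_k>0$ whenever $k<m$ and $\delta_k^\circ=0$. Then
$$u^2(Q-\kappa)\to2\kappa\eta_m+\sum_{k\in I\setminus\{m\}}\pi_k\eta_k+B(\eta'),$$
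where $\eta'$ is $\eta$ with the coordinates in $I$ set to zero. By (B.8),
$$\frac{\Lambda_{k_*}}t\to e^{\eta_m/\alpha},\qquad\frac{\Lambda_{k+1}}{\Lambda_k}\to\begin{cases}e^{-s_k^\circ\eta_k/\alpha},&k\in I\setminus\{m\},\\0,&k\notin I.\end{cases}$$
It follows that $\zeta$ converges, and that each $\lambda_i/\Lambda_{k_*}$ converges in $[0,\infty]$. None of these limits depends on $\eta_m$. The limit of $\lambda_i/\Lambda_{k_*}$ is positive for $i\le i_*$ and finite for $i\ge i_*$. Because $A_Hb_i\ge0$,
$$\frac{A_Hz}t=\sum_i\frac{\lambda_i}t\,A_Hb_i\ \longrightarrow\ e^{\eta_m/\alpha}\,Y,$$
where $Y\in(0,\infty]^q$ does not depend on $\eta_m$ and has at least one finite coordinate.

Consider the three conditions that define $E_t$.

- The first says that the $\omega_i$ decrease within blocks, and that $\Lambda_{k+1}/\Lambda_k$ is below the last ratio of block $k$. Its indicator converges almost everywhere to that of a set of positive measure which does not involve $\eta_m$.
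- The indicator of the second converges almost everywhere to that of $\{e^{\eta_m/\alpha}Y>x\}$.
- The third holds for all large $t$.

Put $p'=|H|-m+|I|$, so that $1\le p'\le d$. By dominated convergence, (B.9) is asymptotic to $u^{-p'}e^{-\kappa u^2/2}$ times
$$\iint\mathbb 1\{e^{\eta_m/\alpha}Y>x\}\,e^{-\kappa\eta_m}\,d\eta_m\,d\sigma=\frac1\kappa\int\min_l\Big(\frac{Y_l}{x_l}\Big)^{\alpha\kappa}d\sigma\ \in(0,\infty).$$
Here $\sigma$ is the non-zero measure in the variables $(\eta_1,\dots,\eta_{m-1},\omega)$ whose density is the product of the remaining limiting factors. It does not depend on $x$.

By (B.1), $u^{-p'}e^{-\kappa u^2/2}\sim Ct^{-\alpha\kappa}(\log t)^{(\kappa-p')/2}$. The image of $(\min_lY_l)^{\alpha\kappa}\sigma$ under $Y/\min_lY_l$ is a finite measure, as one sees by taking $x=\mathbf 1$. So the contribution of the sector has the form (3.1). Finally, sum over the finitely many minimizers and sectors, and let $p$ be the least $p'$ that occurs. ∎

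## Appendix C. Proofs of Section 4

**Proof of Theorem 4.1.** By [4, Proposition 2.5(a)], $Z$ is regularly varying on $\mathbb R_+^d\setminus\{0\}$. Under the normalization $t^\alpha$, its limit measure lives on the axes and gives mass $\theta z^{-\alpha}$ to the part of each axis beyond $z$. Applying this to $\{z:(Az)_k>1\}$ gives $\mathbb P(X_k>t)\sim\theta_kt^{-\alpha}$. Assumption 2.1 ensures that $\theta_k>0$. This yields the VaR asymptotics, and also $\mathbb P(X_2>\mathrm{VaR}_\gamma(X_2))\sim\gamma$.

Apply Theorem 3.2 with $t=\gamma^{-1/\alpha}$. By monotonicity in $x$ and the homogeneity of $\mu$, factors $1+o(1)$ in the thresholds do not matter. Hence, for $y>0$,
$$\mathbb P\big(X_1>y\,\mathrm{VaR}_\gamma(X_1)\mid X_2>\mathrm{VaR}_\gamma(X_2)\big)\sim g(\gamma)h(y).\tag{C.1}$$
By (3.1), $h$ is a finite, positive, non-decreasing and concave function of $y^{-\alpha\kappa}$. It is therefore continuous, and strictly decreasing in $y$ wherever $h(y)<h(0+)$.

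By (C.1), the ratio $\mathrm{CoVaR}_{\upsilon g(\gamma)|\gamma}/\mathrm{VaR}_\gamma$ is eventually at most $y$ if $h(y)<\upsilon$, and at least $y$ if $h(y)>\upsilon$. This gives the three limits.

In the same way, the ratio in (1.1) is eventually at most 1 if $\beta<\kappa-1$, and it tends to infinity if $\beta>\kappa-1$. The value $\beta=0$ always qualifies, since the left side of (C.1) is at most $y^{-\alpha}+o(1)$. So the supremum equals $\kappa-1$. Exchanging the rows of $A$ does not change $\kappa$. ∎

**Proof of Theorem 4.2.** Suppose that $a_j>0$, and let $v$ be the $j$-th column of $\Sigma$. Then $v\in D$ and $J(v)=1$, so $\kappa=1$.

Now suppose that no column is strictly positive or zero. By Carathéodory's theorem for cones, every critical set contains a critical pair.

*Feasible points lie in $D$, and the objective equals $J$ there.* For (I) this is clear. In (II), $a_\ell$ lies on the positive half-axis, since otherwise $a_j$ would be strictly positive. In (II) and (III), let $1<s\le v_\ell$. The set $\{v\ge s\}$ contains $\ell$, and in (III) also $i$. All its columns lie in $\mathbb Ra_\ell$, so it is not critical. It is admissible, because suitable positive weights on $\ell$ (and $i$) compensate for the other columns. By Lemma 2.5, its netting number is 0 in (II) and 1 in (III). The set $\{v\ge1\}$ contains the given critical pair or triple. Hence $v\in D$, with $R(v)=0$ in (II) and $R(v)=v_\ell^2-1$ in (III).

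*Every $v\in M$ is feasible for one of the programs.* The set $\{v>1\}$ is admissible, and by Lemma 2.4(c) it is not critical. If it is empty, take a critical pair in $\{v\ge1\}$. Then $v$ is feasible for (I).

Otherwise, by Lemma 2.5, its columns span an axis or a line of negative slope. The set on which $v$ is maximal is admissible. In the first case it must contain some $\ell$ with $a_\ell$ on the positive half-axis. In the second it must contain an offsetting pair $\ell,i$.

Let $y\ge0$ be a non-zero normal vector of the line. Since $\{v\ge1\}$ is critical, it contains some $j$ with $y^\top a_j>0$. This column is off the line, so $v_j=1$. The set $\{\ell,j\}$ is critical in the first case, and $\{\ell,i,j\}$ is critical in the second. Thus $v$ is feasible for (II) or (III).

The last two statements follow because $\alpha$ appears only in (III), where $v_\ell\ge1$. ∎

**Proof of Corollary 4.3.** If $v_\ell,v_j\ge1$, the Cauchy–Schwarz inequality gives
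$$4\le(v_\ell+v_j)^2\le2(1+\rho_{\ell j})\,v^\top\Sigma^{-1}v .$$
Hence $v^\top\Sigma^{-1}v\ge2/(1+\rho_{\ell j})$, with equality exactly at the point $v^{\ell j}$ given by
$$v^{\ell j}_k=\frac{\rho_{\ell k}+\rho_{kj}}{1+\rho_{\ell j}}.\tag{C.2}$$
For $v\in D$ the set $\{v\ge1\}$ contains a critical pair. So $\kappa\ge2/(1+\rho^*(A))$, which is the stated inequality.

Condition (4.2) says that $v^{\ell j}\le\mathbf 1$ for all pairs. In that case $v^{\ell j}\in D$ and $R(v^{\ell j})=0$ for every critical pair, and equality follows.

Conversely, suppose that $v^{\ell j}_k>1$, and take $X=(Z_\ell-Z_k,\,Z_j-Z_k)$. The only critical pair is $\{\ell,j\}$. The set $\{v^{\ell j}>1\}$ contains $k$ but neither $\ell$ nor $j$, so it is not admissible. Hence $v^{\ell j}\notin D$. Since $\kappa$ is attained, $\kappa>2/(1+\rho_{\ell j})$. ∎

**Proof of Corollary 4.4.** The matrices $A$ and $A^0$ have their positive entries in the same places. Moreover $a_\ell+a_j>0$ for $(\ell,j)\in P_1\times P_2$. So these are exactly the critical pairs. The feasible points of (I) lie in $D$ and have $R=0$. Therefore $\kappa\le\kappa^0$.

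If $b_{kj}>0$ whenever $a^0_{kj}=0$, then $A$ has no zero entry, so (II) does not occur. An offsetting pair has a positive entry in each row, so it would consist of one asset from $P_1$ and one from $P_2$. Such a pair is critical, whereas an offsetting pair is not. So (III) does not occur either, and $\kappa=\kappa^0$.

Finally, by (C.2), $\kappa^0=2/(1+\rho^*)$ if and only if $v^{\ell j}\le\mathbf 1$ for some $(\ell,j)\in P_1\times P_2$ with $\rho_{\ell j}=\rho^*$. ∎

**Proof of Proposition 4.5.** Regressing $N_3$ on $(N_1,N_2)$ gives
$$v^\top\Sigma^{-1}v=\frac{400}{231}\Big(v_1^2-\frac{13}{10}v_1v_2+v_2^2\Big)+55\Big(v_3-\frac6{11}(v_1+v_2)\Big)^2 .$$
In particular $\Sigma^{-1}\mathbf 1=(10/3,\,10/3,\,-5)^\top$. By convexity,
$$\min\{v^\top\Sigma^{-1}v:\ v_1,v_2\ge1,\ v_3\le1\}=5/3,\quad\text{attained at }v=\mathbf 1.\tag{C.3}$$
At $v=(s,1,s)$ the quadratic form equals
$$\psi(s)=1+\frac{275s^2-620s+359}{21}.$$
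This is minimal at $s_*=62/55$, where $\psi(s_*)=16/11$.

(a) This is (1.2).

(b) The only critical pair is $\{1,2\}$, and no two assets are offsetting. Program (I), and program (II) with $\ell=2$, have value $5/3$ by (C.3). Program (II) with $\ell=1$ has the constraints $v_2=1$ and $v_1\ge\max(1,v_3)$. At $(s_*,1,s_*)$, the derivative along $(1,0,1)$ vanishes, and the derivative in $v_3$ is $10(5s_*-6)<0$. So this point is optimal. Hence $\kappa=16/11$ and $M=\{(s_*,1,s_*)\}$.

(c) The only critical pair is $\{1,2\}$. The only programs are (I), and (II) with $\ell=2$. Both have value $5/3$.

(d) Now $\{1,3\}$ is critical as well, so $\rho^*(A)=0.9$. The point $v^{13}=(1,31/38,1)$ is feasible for (I). So the bound of Corollary 4.3 is attained.

(e) We have the programs of (c), together with (III) for the offsetting pair $1,3$. Since $\psi(1)=5/3$,
$$\kappa=\min_{s\ge1}\Big\{\psi(s)+\frac{s^2-1}\alpha\Big\}.$$
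The minimum is at $s=\max\{1,\,310\alpha/(275\alpha+21)\}$, which exceeds 1 exactly when $\alpha>3/5$. In that case
$$\kappa-1=\frac{125\alpha+359}{275\alpha+21}-\frac1\alpha=\frac1{e(\alpha)}.$$
This decreases strictly in $\alpha$, because $s>1$.

For $\alpha>3/5$ we have $M=\{(s,1,s)\}$. Let $x_1+x_2=x_1'+x_2'$. The shift $z_1\mapsto z_1+t(x_1'-x_1)$ maps $\{Az>tx\}$ to $\{Az>tx'\}$. When $W$ is near $M$ we have $t=o(z_1)$, so by (B.1) and (B.2) the shift changes the density by a factor $1+o(1)$. By Theorem 3.1 only this region matters. Hence $\mu(x)=\mu(x')$, and homogeneity gives the stated form of $\mu$. ∎

**Proof of Proposition 4.6.** By Theorem 3.1 we may restrict attention to $|W-(s_*,1,s_*)|<\varepsilon$. There $X_1\le Z_1\le t^{s_*^2+O(\varepsilon)}$.

Let $1<\xi<s_*^2$. The part of this region with $0<z_1-z_3\le t^\xi$ has volume at most $t^{s_*^2+1+\xi+O(\varepsilon)}$. By (B.3), the density there is $t^{-\alpha\kappa-2s_*^2-1+O(\varepsilon)}$. Its probability is thus at most $t^{-\alpha\kappa-(s_*^2-\xi)+O(\varepsilon)}$, which is negligible for small $\varepsilon$. This proves the convergence in probability. In other words,
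$$\frac{\mathbb P(X_1>t^\xi,\ X_2>tx_2)}{\mathbb P(X>tx)}\to\begin{cases}1,&1<\xi<s_*^2,\\0,&\xi>s_*^2.\end{cases}\tag{C.4}$$

The numerator does not involve $x_1$, so neither does $\mu$. Regular variation on $(0,\infty)^2$ would make $\mu(x_1,1)$ proportional to the mass of $(x_1,\infty)\times(1,\infty)$ under a measure that is finite on $(1,\infty)^2$. That mass tends to 0 as $x_1\to\infty$, a contradiction.

The function $h$ is now a constant $\upsilon_*\in(0,\infty)$. The case $\upsilon>\upsilon_*$ is contained in Theorem 4.1. Let $\upsilon<\upsilon_*$, and put $t=\mathrm{VaR}_\gamma(X_2)\sim\mathrm{VaR}_\gamma(X_1)$. By (C.1) and (C.4), the probability $\mathbb P(X_1>t^\xi\mid X_2>t)$ is asymptotic to $\upsilon_*g(\gamma)$ for $1<\xi<s_*^2$, and it is $o(g(\gamma))$ for $\xi>s_*^2$. Hence $\mathrm{CoVaR}_{\upsilon g(\gamma)|\gamma}(X_1|X_2)=t^{s_*^2+o(1)}$. ∎
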